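# Additive Bias and Prestige under Collusion: Near-Optimal Denoising on Every Trust Network and a Sharp Cut Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trust networks are used to infer the bias of each rater and the prestige of each rated node. The iterative methods for this task converge, but a colluding group can control their limit. We give an algorithm with guarantees against such groups on every network. An honest rating is a known increasing, bi-Lipschitz function of bias plus prestige, with independent sub-Gaussian noise of known level $\sigma$. The other nodes choose their edges and ratings after seeing everything.

With $n$ nodes and $m$ ratings in all, the algorithm recovers the sums of bias and prestige behind the honest ratings with total error $\sigma\sqrt{nm}$, up to a logarithmic factor, however many nodes collude. On every graph, a variant comes within a polylogarithmic factor of the best total error possible when all nodes of that graph are honest. Prestige differences are then recovered whenever the honest raters crossing each separating cut outnumber the coalition, with an error governed by their surplus. As the noise vanishes, this condition is both necessary and sufficient.

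Suppose also that each honest node rates at most $d$ nodes, $\Omega(d)$ of them at random, and that the coalition is a fixed fraction below one half. Then, for large $d$, 99% of the prestige values have the optimal error $O(\sigma/\sqrt d)$, up to a common shift. The running time is polynomial in $n$ and $1/\sigma$, and almost linear for fixed $\sigma$ and bounded average degree.

**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Trust networks, Bias, Prestige, Collusion, Robust estimation

## 1. INTRODUCTION

Members of marketplaces, review sites and peer-to-peer systems rate one another. Each rating mixes the standing of the rated node, the leniency of the rater, and chance. Mishra and Bhattacharya [23] called the first two *prestige* and *bias*, and separated them by an iteration that converges quickly on every graph. They also identified its weakness: a group can praise its own members, disparage outsiders, and still appear unbiased. They left the defence against such groups open.

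The obvious defences are inadequate. If every node has $d$ ratings with noise level $\sigma$, we hope for error $\sigma/\sqrt d$. Yet a coalition that supplies a tenth of the ratings can move every median by a constant multiple of $\sigma$, however large $d$ is. Removing raters who disagree with the consensus is also unsafe, since the coalition chooses whom to rate and can become the local consensus. Finally, trust networks have communities and bottlenecks, so arguments that need a random graph do not apply.

We study the problem when bias and prestige add, possibly under a known link function, and honest noise is independent and sub-Gaussian with known level. There are two main results.

*A coalition cannot prevent the removal of noise.* Let $\tau=\sigma\sqrt{n/m}$, where $m$ counts all ratings. For each rating of a node $j$ by an honest node $i$, we estimate the bias of $i$ plus the prestige of $j$. For every $\rho>0$, only $O(\tau m/\rho)$ of these estimates err by $\rho$ or more (Theorem 1). There is no assumption on the graph or on the size of the coalition. If honest nodes cast a constant share of the ratings, even 1%, the typical error is $O(\tau)$. On regular graphs this order is unavoidable even without collusion.

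*A coalition can substantially distort prestige only across cuts that are thinly covered by honest raters.* Suppose more honest nodes rate on both sides of every cut separating two sets than there are colluders. Then the coalition cannot lift one set relative to the other by more than a noise term, which decreases with the honest surplus (Theorem 2). If some separating cut fails this condition, recovery is impossible even without noise (Theorem 4). On partly random networks, we obtain the optimal order of error for almost all nodes, against any fixed fraction of colluders below one half (Corollary 1).

The first result rests on never deciding who is honest. We keep a relaxed mixture of all explanations of the data and reward the *logarithm* of the weight with which each rater is believed. The reciprocal weights are then bounded on every consistent group at once. We can therefore condition on believing each rater in turn, at only a constant cost in the total error.

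Section 2 reviews earlier work. Section 3 gives the algorithm, and Section 4 proves its properties. Section 5 treats other forms of bias, flooding and uneven degrees, and Section 6 concludes.

## 2. RELATED WORK

The method of [23], iterative filtering [7] and fairness–goodness scores [17] come with convergence theorems, which do not bound the distance from the truth under attack. For fairness–goodness scores, optimal manipulation is NP-hard in general, but direct attacks on one node are easy [20].

Allouah et al. [1] bound the influence of each voter and allow affine rating scales. Their recovery theorem concerns unanimous noiseless voters, every two of whom share two alternatives. Ma and Olshevsky [21] characterize the graphs on which their method completes a noiseless rank-one matrix with locally bounded corruption. Hu and Reingold [11] obtain optimal rates for arbitrary missing entries. They have no rater bias and require every coordinate to have more observations than there are corrupted raters, which permits only $O(d)$ colluders at degree $d$.

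Matrix completion with corrupted columns [5, 16] assumes that honest entries are sampled at random. So do Steinhardt, Valiant and Charikar [26]. They use trusted ratings to find the best items despite monotone biases and a dishonest majority, with error of order $d^{-1/4}$. Christiano [6] proves online regret bounds for every honest group under arbitrary interactions. We know of no earlier efficient method that attains the rate $d^{-1/2}$ with biased raters, an arbitrary graph and an arbitrary coalition.

Several of our tools are borrowed. Label vectors come from relaxations of constraint satisfaction [24], and constraints on weighted residuals come from robust estimation [8]. Random noise on sparse graphs is controlled by Grothendieck's inequality in [10], and rankings are recovered from it on arbitrary graphs in [22]. Spreading weight over all explanations is an idea from list-decodable regression [14, 25], where recovery requires anti-concentration. Our objective is proportional fairness [15]. The logarithmic factorization of triangular patterns is classical [18]. Connectivity thresholds against faulty nodes go back to [9], and robust recovery from differences is studied in [12].

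## 3. ALGORITHM TO COMPUTE BIAS AND PRESTIGE UNDER COLLUSION

### 3.1 Definitions

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Loops are allowed, but parallel edges are not. Node $i$ rates the set $N(i)$, of size $d_i$, with scores $w_{ij}\in[-1,1]$. Sums over raters omit nodes with $d_i=0$.

Every node $j$ has a *prestige* $q_j$. An unknown set $H$ of nodes is *honest*, and $E_H$ is the set of edges leaving it. Each $i\in H$ has a *bias* $b_i$ and reports
$$w_{ij}=F(b_i,q_j)+\xi_{ij}.$$
The function $F$ is known and takes values in $[-1,1]$. The $\xi_{ij}$ are independent, with $\mathbb E e^{t\xi_{ij}}\le e^{\sigma^2t^2/2}$ for all real $t$ and a known $\sigma\in(0,1]$. By Hoeffding's lemma, $\sigma=1$ is valid for any centred noise, including that of $\pm1$ ratings.

The set $H$, its edges and the parameters are fixed before the noise is drawn. The other $f=n-|H|$ nodes form the *coalition*. They see everything and then choose their edges and scores.

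Except in Section 5.1, we use the *additive model*:
$$b_i,q_j\in[-1,1],\qquad F(b,q)=g(b+q).$$
Here $g(0)=0$, and all difference quotients of $g$ on $[-2,2]$ lie in $[1/L,1]$. Examples are $g(z)=z/2$ and the Rasch link $g(z)=\tanh z$. Implicit constants may depend on $L$. A common shift of all prestiges can be absorbed by the biases, so only prestige differences are identifiable.

Put $\tau=\sigma\sqrt{n/m}$ and $z_+=\max\{z,0\}$. For $T\subseteq V$ and an integer $k\ge1$, define
$$\operatorname{cut}_k(T)=\sum_{i\in H}\min\{k,\ |N(i)\cap T|,\ |N(i)\setminus T|\}.$$
In particular, $\operatorname{cut}_1(T)$ counts the honest nodes that rate on both sides of the cut.

### 3.2 Computing bias and prestige

**Stage 1: removing the noise.** This stage computes an estimate $u_{ij}$ of $b_i+q_j$ on every edge. If $\tau>1$, we set $u=0$, and Theorem 1 below is trivial. Assume now that $\tau\le1$.

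We use finite label sets $\mathcal A$ for biases and $\mathcal C$ for prestiges, with $K=|\mathcal A|+|\mathcal C|$. The true parameters must have labels $a_i,c_j$ such that
$$|F(a_i,c_j)-F(b_i,q_j)|\le\varepsilon. \tag{1}$$
In the additive model, both sets are the grid of step $1/\lceil1/\tau\rceil$ in $[-1,1]$. The true labels are the nearest grid points, and $\varepsilon=\tau$.

The variables are vectors $\alpha_{ia},\beta_{jc}$ of norm at most 1, and numbers $r_{ij}(a,c)\in[-2,2]$ for each edge and pair of labels. Write
$$x_i=\sum_a\|\alpha_{ia}\|^2,\qquad y_i=x_i+\tau,\qquad \mu_{ij}(a,c)=\langle\alpha_{ia},\beta_{jc}\rangle .$$
In a mixture of explanations, $x_i$ would be the probability that $i$ is believed. Likewise, $\mu_{ij}(a,c)$ would be the probability that $i$ is believed and the two labels are $a,c$. The number $r_{ij}(a,c)$ would be the residual weighted by that probability.

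The violation of these intentions on an edge is
$$
\begin{aligned}
v_{ij}={}&\sum_{a\ne a'}|\langle\alpha_{ia},\alpha_{ia'}\rangle|
+\Big(\sum_{c,c'}|\langle\beta_{jc},\beta_{jc'}\rangle|-1\Big)_+\\
&+\sum_{a,c}(-\mu_{ij}(a,c))_+ +\Big|x_i-\sum_{a,c}\mu_{ij}(a,c)\Big|\\
&+\sum_{a,c}\Big(\big|r_{ij}(a,c)-\mu_{ij}(a,c)(w_{ij}-F(a,c))\big|-\varepsilon\mu_{ij}(a,c)\Big)_+ .
\end{aligned}\tag{2}
$$
We also ask that the residuals look like noise. Let $v_0$ be the positive part of
$$
\max_{U,W}\Big[\sum_{(i,j)\in E}\sum_{a,c}r_{ij}(a,c)\langle U_{ia},W_{jc}\rangle
-2\tau\sum_{i,a}d_i\|\alpha_{ia}\|^2\|U_{ia}\|^2\Big]-2\tau m, \tag{3}
$$
where the maximum is over vectors with $\|U_{ia}\|\le1/\tau$ and $\|W_{jc}\|\le1$.

Set $\Phi=v_0+\sum_Ev_{ij}$ and $\Lambda=(K/\tau^2)(1+\ln(1+K/\tau))$. Stage 1 maximizes
$$\Theta=\sum_i d_i\ln y_i-\Lambda\Phi \tag{4}$$
to within $\tau m/2$. As functions of the Gram matrix and $r$, the penalty $\Phi$ is convex and $\Theta$ is concave.

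Let $p_{ij}$ be the positive part of $\mu_{ij}$, normalized to a probability distribution on pairs of labels. If that part is zero, choose any distribution. The estimate $u_{ij}$ is a median of $a+c$ under $p_{ij}$, chosen on the grid.

**Stage 2: separating prestige from bias.** This stage takes an integer $k\ge1$, which limits the pull of a single rater. Let $k_i=\min\{k,\lfloor d_i/2\rfloor\}$. For a vector $z$, let $\ell_i(z)$ be the sum of its $k_i$ largest entries on $N(i)$ minus the sum of its $k_i$ smallest entries there. With $u_i=(u_{ij})_{j\in N(i)}$, output
$$\hat q\in\arg\min_{z\in\mathbb R^V}\sum_i\ell_i(u_i-z),\qquad
\hat b_i=\operatorname{median}_{j\in N(i)}(u_{ij}-\hat q_j). \tag{5}$$
Neither stage is given $H$ or $f$.

### 3.3 Running time analysis

Stage 1 takes time $m(K\log n/\tau)^{O(1)}$, as we prove in Section 4.3. In the additive model, $K=O(1/\tau)$.

Stage 2 is the dual of one minimum-cost circulation. Each rater $i$ gets an arc $i'\to i''$ of capacity $k_i$ and cost 0. Each rating gets arcs $j\to i'$ and $i''\to j$ of capacity 1, with costs $u_{ij}$ and $-u_{ij}$. Dualizing flow conservation at the nodes $j$ gives (5). The network has $O(m)$ arcs, and its costs are integers after scaling, so it can be solved in almost linear time [4].

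## 4. PROPERTIES OF THE ALGORITHM

### 4.1 Error bounds

Write $e_{ij}=u_{ij}-b_i-q_j$ for $(i,j)\in E_H$, and put $C_0=336L$.

**THEOREM 1.** *In the additive model, for every network and every coalition, the following holds with probability $1-O(1/n)$. For all $\rho>0$,*
$$\big|\{(i,j)\in E_H:|e_{ij}|\ge\rho\}\big|\le C_0\tau m/\rho. \tag{6}$$
*In particular, $\sum_{E_H}|e_{ij}|=O\big(\sigma\sqrt{nm}\,\log(2+1/\tau)\big)$.*

The proof uses three lemmas. The distribution of the noise enters only in the first.

**LEMMA 1.** *With probability at least $1-e^{-n}$, all vectors $X_i$ and all vectors $Y_j$ with $\|Y_j\|\le1$ satisfy*
$$\sum_{E_H}\xi_{ij}\langle X_i,Y_j\rangle\le4\sigma\sqrt n\Big(\sum_{i\in H}d_i\|X_i\|^2\Big)^{1/2}. \tag{7}$$

PROOF. Fix $s\in\{\pm1\}^V$. The variables $Z_i=\sum_{j\in N(i)}\xi_{ij}s_j/(\sigma\sqrt{d_i})$ are independent and sub-Gaussian with parameter 1, so $\mathbb Ee^{Z_i^2/4}\le\sqrt2$. By Markov's inequality and a union bound, $\sum_HZ_i^2\le9n$ for every $s$, except with probability $2^{3n/2}e^{-9n/4}\le e^{-n}$.

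Grothendieck's inequality for positive semidefinite forms (see [2]) states that replacing signs by vectors of norm at most 1 increases the maximum of such a form by at most a factor $\pi/2$. Hence
$$\sum_{i\in H}\frac1{d_i}\Big\|\sum_{j\in N(i)}\xi_{ij}Y_j\Big\|^2\le\frac{9\pi}2\sigma^2n\le16\sigma^2n .$$
The Cauchy–Schwarz inequality gives (7). □

For the rest of this subsection, assume that (7) holds and that Stage 1 has reached its stated accuracy.

**LEMMA 2.** *The computed solution satisfies $\Phi\le\tau^2m/K$ and $\sum_{i\in H}d_i/y_i\le3m$.*

PROOF. Define a comparison solution from the truth. Set $\alpha_{ia_i}$ for $i\in H$, and $\beta_{jc_j}$ for all $j$, equal to one fixed unit vector. Set $r_{ij}(a_i,c_j)=\xi_{ij}$ on $E_H$, and set all other variables to zero.

By (1), every $v_{ij}$ vanishes. With $S=\sum_Hd_i\|U_{ia_i}\|^2$, inequality (7) bounds the first sum in (3) by $4\tau\sqrt{mS}\le2\tau m+2\tau S$. Thus $v_0=0$ as well.

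The comparison solution has $\Theta\ge m\ln\tau$, while the computed one has $y_i\le K+\tau$. Therefore $\Lambda\Phi\le m\ln(1+K/\tau)+\tau m/2$, which gives the first claim.

Now move a fraction $t=\tau/2$ of the way from the computed solution to the comparison solution. By convexity, $\Phi$ does not increase. The new value of $y_i$ is at least $(1-t)(y_i+t\mathbf 1_{i\in H})$. The objective can gain at most $tm$, so
$$tm\ \ge\ m\ln(1-t)+\sum_Hd_i\ln(1+t/y_i)\ \ge\ -1.4\,tm+0.8\,t\sum_H d_i/y_i .$$
The last step uses $t\le1/2$ and $t/y_i\le1/2$. The second claim follows. □

Let $\Delta_{ij}(a,c)=F(a,c)-F(a_i,c_j)$. The next lemma says that these errors have little correlation with any test that factors well. The test may depend on the unknown truth.

**LEMMA 3.** *Let $\Gamma\ge1$. Suppose that on $E_H$ we have $\Psi_{ij}(a,c)=\langle P_{ia},Q_{jc}\rangle\in[-1,1]$, with $\|P_{ia}\|\le\Gamma$ and $\|Q_{jc}\|\le1$. Then*
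$$\sum_{E_H}\sum_{a,c}p_{ij}\Delta_{ij}\Psi_{ij}\le(30\Gamma\tau+12\varepsilon)m .$$

PROOF. We write $\sum^*$ for a sum over $E_H$ and all pairs of labels.

*Step 1: normalization.* By the middle line of (2),
$$\sum_{a,c}|p_{ij}-\mu_{ij}/y_i|\le\tau/y_i+2v_{ij}/\tau .$$
By Lemma 2, the sum of this over $E_H$ is at most $5\tau m$. Since $|\Delta_{ij}\Psi_{ij}|\le2$, replacing $p_{ij}$ by $\mu_{ij}/y_i$ costs at most $10\tau m$. It also follows that $\sum^*|\mu_{ij}|/y_i\le6m$.

*Step 2: splitting the error.* By (1) and the last line of (2),
$$\sum_{a,c}\big|\mu_{ij}\Delta_{ij}-(\mu_{ij}\xi_{ij}-r_{ij})\big|\le2\varepsilon\sum_{a,c}|\mu_{ij}|+v_{ij}.$$
At a further cost of $12\varepsilon m+\tau m$, it remains to bound
$$-\sum\nolimits^* r_{ij}\Psi_{ij}/y_i+\sum\nolimits^*\xi_{ij}\mu_{ij}\Psi_{ij}/y_i. \tag{8}$$

*Step 3: the residuals.* In (3), take $W_{jc}=Q_{jc}$. Take $U_{ia}=-P_{ia}/(\Gamma y_i)$ for honest $i$, and $U_{ia}=0$ otherwise. The first term of (8) is then at most
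$$\Gamma\Big(2\tau m+2\tau\sum_Hd_ix_i/y_i^2+v_0\Big)\le9\Gamma\tau m,$$
by $x_i\le y_i$ and Lemma 2.

*Step 4: the noise.* Put
$$X_i=\frac1{\Gamma y_i}\sum_a\alpha_{ia}\otimes P_{ia},\qquad Y_j=\sum_c\beta_{jc}\otimes Q_{jc}.$$
The second term of (8) equals $\Gamma\sum_{E_H}\xi_{ij}\langle X_i,Y_j\rangle$. On each honest edge, the first line of (2) gives
$$\|X_i\|^2\le1/y_i+v_{ij}/\tau^2,\qquad\|Y_j\|^2\le1+v_{ij}.$$
Thus $\sum_Hd_i\|X_i\|^2\le4m$.

Also $\|X_i\|\le K/\tau$ and $|\xi_{ij}|\le2$. Projecting every $Y_j$ onto the unit ball therefore changes $\sum_{E_H}\xi_{ij}\langle X_i,Y_j\rangle$ by at most $2K\Phi/\tau\le2\tau m$. After the projection, (7) bounds this sum by $8\tau m$. So the second term of (8) is at most $10\Gamma\tau m$.

The four steps add up to $(11+19\Gamma)\tau m+12\varepsilon m$. □

PROOF OF THEOREM 1. Fix $\rho>0$ and put $z=(a-a_i)+(c-c_j)$. Use the test
$$\Psi_{ij}(a,c)=\frac{\rho z}{\rho^2+z^2}=\int_0^\infty\sin(\omega z)\,\rho e^{-\rho\omega}\,d\omega .$$
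By the addition formula, $\sin(\omega z)$ is an inner product of two unit vectors in the plane, one depending on $(i,a)$ and the other on $(j,c)$. The integral is against a probability measure, so Lemma 3 applies with $\Gamma=1$.

The bounds on the slope of $g$ give $\Delta_{ij}\Psi_{ij}\ge z\Psi_{ij}/L$. This quantity is nonnegative, and it is at least $\rho/(2L)$ when $|z|\ge\rho$. Therefore
$$\sum_{E_H}p_{ij}(|z|\ge\rho)\le84L\tau m/\rho .$$
If $|u_{ij}-a_i-c_j|\ge\rho$, then $p_{ij}(|z|\ge\rho)\ge1/2$, because $u_{ij}$ is a median. At most $168L\tau m/\rho$ honest edges have this property.

For $\rho\ge2\tau$, the inequality $|e_{ij}|\ge\rho$ implies $|u_{ij}-a_i-c_j|\ge\rho/2$, which proves (6). For smaller $\rho$, the right side of (6) exceeds $m$.

Integrating (6) gives, for every $R>0$,
$$\sum_{E_H}\min\{|e_{ij}|,R\}\le C_0\tau m\Big(1+\Big(\ln\frac R{C_0\tau}\Big)_+\Big). \tag{9}$$
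Since $|e_{ij}|\le4$, the last claim follows with $R=4$. □

### 4.2 Proof of collusion resistance

Let $\delta=\hat q-q$. The next theorem bounds how far any set of nodes can be lifted relative to another. One of the sets may be the coalition itself.

**THEOREM 2.** *Suppose (6) holds. Let $A,B\subseteq V$ be disjoint and nonempty. Suppose that, for some $M>0$, every $T$ with $A\subseteq T\subseteq V\setminus B$ has $\operatorname{cut}_k(T)\ge kf+M$. Then*
$$\min_{j\in A}\delta_j-\max_{j\in B}\delta_j\ \le\ 4C_0\,\frac{\sigma\sqrt{nm}}{M}\,\ln\frac{4m}M .$$

PROOF. Call the left side $R$ and assume $R>0$. Let $t_0=\max_B\delta_j$ and $T_t=\{j:\delta_j>t\}$, and put
$$h_j=\min\{R,(\delta_j-t_0)_+\},\qquad\text{so that}\qquad h=\int_{t_0}^{t_0+R}\mathbf 1_{T_t}\,dt .$$
We compare $\hat q$ with $\hat q-h$. Write $J_i(z)=\ell_i(z+h)-\ell_i(z)$. The optimality of $\hat q$ gives
$$\sum_iJ_i(u_i-\hat q)\ge0. \tag{10}$$
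Since $0\le h\le R$, each colluder contributes at most $kR$.

The function $\ell_i$ is even and is unchanged by adding a constant vector. It is linear on the vectors sorted in any one fixed order. Moreover, $\sum_H\ell_i(\mathbf 1_T)=\operatorname{cut}_k(T)$. The vectors $h$, $\delta-h$ and $\mathbf 1_{T_t}$ are all sorted like $\delta$, and $T_t$ separates $A$ from $B$ for $t_0\le t<t_0+R$. Hence
$$\sum_HJ_i(-\delta)=-\sum_H\ell_i(h)\le-R(kf+M). \tag{11}$$

For honest $i$ we have $u_{ij}-\hat q_j=b_i+e_{ij}-\delta_j$, so it remains to account for the $e_{ij}$. Assume $k_i\ge1$, since otherwise $J_i=0$. As a function of one coordinate $z_j$, the sum of the $k_i$ largest entries is a constant plus $\max\{z_j,\theta\}$, where $\theta$ is the $k_i$-th largest other entry. Its contribution to $J_i$ is therefore a constant plus
$$\max\{z_j+h_j,\theta'\}-\max\{z_j,\theta\},\qquad\text{where }\theta\le\theta'\le\theta+R .$$
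This function of $z_j$ is 1-Lipschitz and takes values in $[0,R]$. The same argument applies to the smallest entries. So changing one coordinate by $e_{ij}$ changes $J_i$ by at most $2\min\{|e_{ij}|,R\}$.

Together with (10) and (11), this gives
$$RM\le2\sum_{E_H}\min\{|e_{ij}|,R\}.$$
Put $y=R/(C_0\tau)$ and $Q=2m/M\ge2$. By (9), $y\le Q(1+(\ln y)_+)$. Since $1+(\ln y)_+\le y/(2Q)+\ln(2Q)$, we get $y\le2Q\ln(2Q)$, which is the claim. □

Take $k=1$, and let $A$ and $B$ be single nodes, in either order. Their prestige difference is recovered with error tending to zero with $\sigma$, provided that more than $f$ honest raters cross every cut between them.

Accurate prestige values also give accurate biases. Fix a shift $s$, and let $m'$ be the number of honest ratings that point to nodes with $|\delta_j-s|>\rho$. If $|\hat b_i-b_i+s|>2\rho$, then at least half of the ratings by $i$ either point to such nodes or have $|e_{ij}|\ge\rho$. All such honest raters together therefore cast at most $2m'+2C_0\tau m/\rho$ ratings.

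**COROLLARY 1.** *Fix $\gamma,\eta\in(0,1/2)$ and $\lambda\in(0,1]$, and let $d$ be large enough in terms of them. In the additive model, suppose each honest node rates at most $d$ nodes, including an independent uniformly random set of $\lceil\lambda d\rceil$ nodes. Its other choices are arbitrary. Let $f\le(1/2-\gamma)n$. Discard the ratings of nodes with out-degree above $d$, and run the algorithm with $k=\lceil\eta\lambda d/4\rceil$. With probability $1-O(1/n)$, there is a shift $s$ such that*
$$|\hat q_j-q_j-s|\le\frac{16C_0}{\gamma\eta\lambda}\ln\Big(\frac{16}{\gamma\eta\lambda}\Big)\frac\sigma{\sqrt d}$$
*for all but $\eta n$ nodes $j$.*

PROOF. Fix a cut with at least $\eta n/2$ nodes on each side. By Chernoff's bound, an honest node has fewer than $k$ ratings on some side with probability at most $p=2e^{-\eta\lambda d/16}$. The probability that some such cut has $\gamma n$ or more of these nodes is at most $4^np^{\gamma n}$, which is below $e^{-n}$ for large $d$.

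Since $|H|\ge f+2\gamma n$, every such cut then has
$$\operatorname{cut}_k(T)\ge kf+k\gamma n\ge kf+\gamma\eta\lambda nd/4 .$$
Apply Theorem 2 to the $\lceil\eta n/2\rceil$ nodes with the largest $\delta_j$ and the same number with the smallest. Finally, use $m\le nd$. □

The arbitrary choices may depend on bias and prestige. For example, harsh raters may concentrate on one community, so that their biases do not average out.

### 4.3 Proof of convergence

We use the following solver. Let $\mathsf M$ be a symmetric matrix with $s$ nonzero entries. One can maximize $\sum\mathsf M_{uv}\langle z_u,z_v\rangle$ over vectors of norm at most 1, to within $\zeta\sum|\mathsf M_{uv}|$, in randomized time $s(\log s/\zeta)^{O(1)}$. This is [19, Theorem 1.1], with the implicit solution converted to vectors by random projection as in [3]. Repetition makes the failure probability as small as needed.

**THEOREM 3.** *With probability $1-O(1/n)$, objective (4) can be maximized to within $\tau m/2$ in time $m(K\log n/\tau)^{O(1)}$.*

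PROOF. Represent a solution by listing, for each edge $(i,j)$, the numbers $r_{ij}$ and the Gram matrix of the $K$ vectors $\alpha_{ia},\beta_{jc}$. Use the Euclidean inner product divided by $m$. These lists form a compact convex set $\mathcal Z$.

Each term in (2)–(4), for fixed $U,W$, can be assigned to the edges with slopes of size $(K/\tau)^{O(1)}$ per listed entry. So one number $\kappa=(K/\tau)^{O(1)}$, with $\kappa\ge1$, bounds both the diameter of $\mathcal Z$ and the norms of the resulting supergradients of $\Theta/m$.

The solver performs two tasks to any accuracy $\zeta$, each in time $m(\kappa\log n/\zeta)^{O(1)}$. First, it maximizes a linear function of norm $O(\kappa)$ over $\mathcal Z$; the variables $r$ are optimized separately. Second, after rescaling $U$, it finds a near-maximizer in (3). This gives a $\zeta$-approximate supergradient of $\Theta/m$.

We project a point $z'$ approximately onto $\mathcal Z$ by Frank–Wolfe steps [13]. At the current $z\in\mathcal Z$, maximize $\langle z'-z,z''-z\rangle$ over $z''\in\mathcal Z$ to within $\zeta/2$. If the value found exceeds $\zeta/2$, a line search reduces $\|z'-z\|^2$ by at least $\min\{\zeta/2,\zeta^2/(4\kappa^2)\}$. Otherwise we stop, and then
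$$\|z-z''\|^2\le\|z'-z''\|^2+2\zeta\qquad\text{for all }z''\in\mathcal Z .$$

Run $I$ iterations of supergradient ascent with step $h$, starting each projection from the previous iterate. Telescoping the squared distances to a maximizer shows that the average iterate falls short of $\max\Theta/m$ by at most
$$\frac{\kappa^2}{2hI}+\frac{h\kappa^2}2+\frac\zeta h+\zeta .$$
Choose $h=\tau/(4\kappa^2)$, $I=\lceil4\kappa^2/(h\tau)\rceil$ and $\zeta=h\tau/8$. Each term is then at most $\tau/8$, and the solver is called $(K/\tau)^{O(1)}$ times. □

### 4.4 Proof of optimality

Let $D(G)$ be the sum of the square roots of all in-degrees and out-degrees.

**THEOREM 4.** *The following hold in the additive model.*

*(a) On every graph $G$ with all nodes honest, every estimator has $\mathbb E\sum_E|e_{ij}|\ge\sigma D(G)/(12L)$ for some admissible parameters and noise.*

*(b) Suppose $\operatorname{cut}_1(T)\le f$. There are two noiseless instances with identical observations, one with $q=0$ and one with $q=\mathbf 1_T$. Both have $f$ colluders and, up to renaming raters, the given honest edges.*

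PROOF. (a) Use ratings $\pm\sigma$ with the required means. Set $q=0$. Independently for each rater, choose $b_i$ uniformly from the two values $g^{-1}(\pm\sigma\theta_i)$, where $\theta_i=1/(4L\sqrt{d_i})$. These values lie in $[-1,1]$ and differ by at least $2\sigma\theta_i$.

The two laws of the ratings by $i$ have relative entropy at most $2d_i\theta_i^2/(1-\theta_i)\le1/6$. By Pinsker's inequality, their total variation distance is below $1/3$. Thus each edge leaving $i$ has expected error at least $2\sigma\theta_i/3$. It also has error at least $\sigma\theta_i$ with probability at least $1/3$.

The expected total error is therefore at least $\sigma\sum_i\sqrt{d_i}/(6L)$. Exchanging the roles of bias and prestige gives the same bound with in-degrees. Take the larger of the two.

(b) Let $S$ be the set of honest raters crossing $T$. In the first instance, all biases, prestiges and honest ratings are zero. For each $i\in S$, a separate colluder rates every $j\in N(i)$ with $g(\mathbf 1_T(j))$. The other colluders are silent.

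In the second instance, $q=\mathbf 1_T$. The copies are honest with bias 0, and the members of $S$ collude. Every other honest node has bias $-1$ if it rates inside $T$, and bias 0 otherwise. The observations are unchanged. □

On $d$-regular graphs, $\sigma D(G)=2\tau m$, so (a) matches the total error in Theorem 1 up to its logarithm. Part (b) shows that the condition $\operatorname{cut}_1>f$ cannot be weakened, and that the fraction one half in Corollary 1 cannot be raised.

The order $\sigma/\sqrt d$ in Corollary 1 is also optimal when $\eta<1/12$. At least half of the nodes have in-degree at most $2d$. Pair them up, and give them independent prestiges $g^{-1}(\pm\sigma\theta)$ with $\theta=1/(4L\sqrt{2d})$. As in (a), each paired difference has error at least $\sigma\theta$ with probability at least $1/3$. In each such pair, one node has error at least $\sigma\theta/2$ under every shift.

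## 5. EXTENSIONS

### 5.1 Other forms of bias

Lemmas 1–3 and Theorem 3 do not use additivity. For a general $F$, we estimate the noise-free rating by $\hat F_{ij}=\sum_{a,c}p_{ij}(a,c)F(a,c)$. We consider three models.

1. $F(b,q)=bq$ on $[-1,1]^2$, as in the product of fairness and goodness [17].
2. $F(b,q)=q/(1-(b\operatorname{sign}q)_+)$ on $[-\frac12,\frac12]^2$. In this model the one-sided correction of [23], applied to the mean rating, returns the prestige exactly.
3. $F(b,q)=b(q)$, where each rater has an unknown nondecreasing 1-Lipschitz map $b:[-1,1]\to[-1,1]$.

**THEOREM 5.** *Let $\tau\le1$. For every network and coalition, with probability $1-O(1/n)$, the error $\sum_{E_H}|\hat F_{ij}-F(b_i,q_j)|$ is $O(m\tau\log(2/\tau))$ in models 1 and 2, using $K=O(1/\tau)$ labels. It is $O(m\tau^{2/3}\log(2/\tau))$ in model 3, using $K=\exp(O(\tau^{-2/3}))$ labels.*

PROOF. Let $\Psi=1$ where $\Delta\ge0$, and $\Psi=-1$ elsewhere. By Lemma 3 and (1), the error is at most $(30\Gamma\tau+13\varepsilon)m$. It remains to factor $\Psi$, viewed as a matrix with rows $(a,a_i)$ and columns $(c,c_j)$.

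Suppose the columns split into $t$ ordered classes of size at most $J$, such that the positive entries of each row form an interval within each class. An interval is a disjoint union of $O(\log2J)$ dyadic intervals, and a column lies in $O(\log2J)$ dyadic intervals. Use the corresponding indicator vectors, with separate coordinates for each class and one more coordinate for the constant $-1$. This gives $\Gamma=O(\sqrt t\log2J)$.

In models 1 and 2, $F$ is Lipschitz, so grids of size $O(1/\tau)$ give $\varepsilon=\tau$. Split the columns into nine classes by the signs of $c$ and $c_j$. Within a class, $\Delta=\theta c-\theta'c_j$, where $\theta,\theta'$ depend only on the row. Ordering by $c_j/c$, or by $c_j$ when $c=0$, gives the interval property. Thus $\Gamma=O(\log(2/\tau))$.

In model 3, let $\mathcal C$ be the grid of step $1/t$. Restrict each bias to this grid and round its values down to multiples of $1/t$. There are at most $(2t+1)4^t$ resulting maps, and we may take $\varepsilon=2/t$. Split the columns by $c$. Then $\Delta=a(c)-a_i(c_j)$ is monotone in $c_j$, so $\Gamma=O(\sqrt t\log2t)$. Take $t=\lceil\tau^{-2/3}\rceil$. □

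On $d$-regular graphs, $\tau^{2/3}=(\sigma^2/d)^{1/3}$. This is the classical rate for fitting one monotone curve to $d$ known, evenly spaced points.

### 5.2 Flooding

A coalition can inflate $m$ by rating everyone. To prevent this, run Stage 1 for each integer $l\ge0$, up to $\lceil\log_2n\rceil$, on the raters of out-degree at most $2^l$. Take the estimates for rater $i$ from run $l=\lceil\log_2d_i\rceil$.

Inequality (7) passes to every subset of raters. So run $l$ has at most $C_0\sigma n2^{l/2}/\rho$ honest errors of size $\rho$ or more. Summing over the runs used by honest raters gives $O(\sigma n\sqrt d/\rho)$ such errors, where $d$ is the largest *honest* out-degree. The algorithm need not know $d$, and the bound does not depend on how many ratings the coalition casts.

### 5.3 Uneven degrees

For very uneven degrees, $\sqrt{nm}$ can be much larger than $D(G)$. Splitting the edges closes this gap. Here $G$ is the observed graph, including the edges of the coalition.

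**COROLLARY 2.** *In the additive model, for every network and coalition, one can achieve*
$$\sum_{E_H}|e_{ij}|=O\big(\sigma D(G)\log^{5/2}(2n/\sigma)\big)$$
*with probability $1-O(1/n)$, in time polynomial in $n$ and $1/\sigma$.*

PROOF. Let $n_l$ nodes have out-degree in $[2^l,2^{l+1})$, and let $n'_{l'}$ nodes have in-degree in $[2^{l'},2^{l'+1})$. Run Stage 1 separately on the $m_{ll'}$ edges between each pair of classes. In this run, replace $n$ by $n_l+n'_{l'}$ and $\sigma$ by $\sigma\sqrt{\ln2n}$.

The coalition influences the in-degree classes, so Lemma 1 needs an additional union bound. The honest raters of class $l$ are fixed in advance; say there are $h$ of them. There are at most $(2n)^s$ signed sets of $s$ rated nodes. For each of these sets,
$$\Pr\Big[\sum_iZ_i^2>9(h+s)\ln2n\Big]\le2^{h/2}(2n)^{-9(h+s)/4}\le(2n)^{-9s/4}.$$
Summing over the sets, $s\ge1$ and $l$ gives $O(1/n)$. Thus the required version of (7) holds in all runs.

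Apply Theorem 1 to each run, repeating the solver enough that all runs succeed. We have
$$\sqrt{(n_l+n'_{l'})m_{ll'}}\le\sqrt2\,\big(n_l2^{l/2}+n'_{l'}2^{l'/2}\big),$$
and the right side sums over $l,l'$ to $O(D(G)\log2n)$. □

## 6. CONCLUSIONS

With additive biases and independent honest noise, collusion and noise can be handled separately. On every network, noise can be removed from the honest ratings with nearly the total error attainable when all nodes are honest. In the limit of small noise, a prestige difference is then recoverable exactly when the honest raters crossing each separating cut outnumber the coalition.

Several questions remain. Our prestige bound charges the noise of the whole network to each comparison. It is therefore weak for narrow cuts under substantial noise, and we do not claim that it is optimal there. For the models of Section 5.1, we recover noise-free ratings but do not prove a prestige threshold. The polynomial dependence of the running time on $1/\tau$ is large, and we have not tested the algorithm on data. A practical distributed version remains open.

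## 7. REFERENCES

[1] Y. Allouah, R. Guerraoui, L.-N. Hoang, and O. Villemaud. Robust sparse voting. In *AISTATS*, 2024.

[2] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Computing*, 35, 2006.

[3] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

[4] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022.

[5] Y. Chen, H. Xu, C. Caramanis, and S. Sanghavi. Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs. arXiv:1102.2254.

[6] P. Christiano. Provably manipulation-resistant reputation systems. In *COLT*, 2016.

[7] C. de Kerchove and P. Van Dooren. Iterative filtering in reputation systems. *SIAM J. Matrix Analysis and Applications*, 31, 2010.

[8] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

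[9] D. Dolev. The Byzantine generals strike again. *J. Algorithms*, 3, 1982.

[10] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165, 2016.

[11] L. Hu and O. Reingold. Robust mean estimation on highly incomplete data with arbitrary outliers. arXiv:2008.08071.

[12] X. Huang, Z. Liang, C. Bajaj, and Q. Huang. Translation synchronization via truncated least squares. In *NIPS*, 2017.

[13] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[14] S. Karmalkar, A. Klivans, and P. Kothari. List-decodable linear regression. In *NeurIPS*, 2019.

[15] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8, 1997.

[16] O. Klopp, K. Lounici, and A. Tsybakov. Robust matrix completion. arXiv:1412.8132.

[17] S. Kumar, F. Spezzano, V. S. Subrahmanian, and C. Faloutsos. Edge weight prediction in weighted signed networks. In *ICDM*, 2016.

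[18] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

[19] Y. T. Lee and S. Padmanabhan. An $\widetilde O(m/\varepsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. arXiv:1903.01859, version of March 2019.

[20] T. Lizurej, T. Michalak, and S. Dziembowski. On manipulating weight predictions in signed weighted networks. In *AAAI*, 2023.

[21] Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. In *NeurIPS*, 2020.

[22] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Sorting noisy data with partial information. In *ITCS*, 2013.

[23] A. Mishra and A. Bhattacharya. Finding the bias and prestige of nodes in networks based on trust scores. In *WWW*, 2011.

[24] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

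[25] P. Raghavendra and M. Yau. List decodable learning via sum of squares. In *SODA*, 2020.

[26] J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NIPS*, 2016.
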